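# Minimax Rates for Learning Deep Kernels in Doubly Robust Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the power criterion of a doubly robust kernel test can be estimated from black-box nuisance fits, uniformly over a class of kernels. In the bound of Leman et al. (2026), the propensity and outcome errors enter as $\epsilon_\pi+\epsilon_\mu^2$. A corrected variance estimate lowers this to $\epsilon_\pi^2+\epsilon_\mu^2+\epsilon_\pi\omega(\epsilon_\mu)$, where the modulus $\omega\le1$ measures how well the maximum mean discrepancy controls squared witness functions. We prove that this nuisance rate is minimax optimal for every non-trivial bounded kernel class. We then evaluate the modulus. It is at most linear for smooth deep kernels with a Matérn base. Its sharp order is $t\log^{p/4}(1/t)$ for Gaussian kernels on $p$ features, and $\{t/\log(1/t)\}^{1/3}$ for Gaussian deep kernel classes that are closed under rescaling, with no restriction on dimension.

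## 1 Introduction

Kernel tests can decide whether two interventions produce the same distribution of images, texts or graphs, but their power depends on the kernel. Leman et al. (2026) learn the kernel from observational data by maximising an estimate of

$$J_{\lambda,\theta}=D_\theta/\sqrt{s_\theta^2+\lambda}.$$

Here $D_\theta$ is the squared maximum mean discrepancy (MMD) between the interventional laws, $s_\theta^2$ is the variance of a doubly robust score, and $\lambda>0$ is a regulariser. For samples of size $m$ and a $d$-parameter class, their Theorem 4.4 bounds the uniform estimation error by a multiple of

$$\sqrt{d\log m/m}+\epsilon_\pi+\epsilon_\mu^2,\tag{1}$$

where $\epsilon_\pi$ and $\epsilon_\mu$ are the errors of the propensity and outcome models.

The term $\epsilon_\pi$ is of first order. The test itself tolerates nuisance errors $o(m^{-1/4})$, yet (1) reduces to its sampling term only for a nearly parametric propensity estimate. Removing this term requires the conditional second moment of the witness function. The outcome model, however, is only known to be accurate on the reproducing kernel Hilbert space (RKHS), which need not contain the square of the witness.

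We resolve this with four results. (i) A corrected criterion has nuisance error $\epsilon_\pi^2+\epsilon_\mu^2+\epsilon_\pi\omega(\epsilon_\mu)$ for an explicit modulus $\omega$, and its sampling term has no $\log m$ factor. (ii) A variant improves the nuisance part of (1) under exactly the hypotheses of Leman et al. (iii) A matching lower bound holds for each kernel class, and the uncorrected criterion does have first-order bias. (iv) We compute the modulus for the classes in Table 1.

| Kernel class | Optimal nuisance error |
|---|---|
| Smooth deep kernels with a Matérn base | $\epsilon^2$ |
| Gaussian kernels on $p$ learned features | $\epsilon^2\log^{p/4}(1/\epsilon)$ |
| Scale-closed Gaussian deep kernels, any dimension | $\epsilon^{4/3}\log^{-1/3}(1/\epsilon)$ |
| One fixed Gaussian kernel on $\ell^2$ | $\epsilon$ |

*Table 1: Worst-case minimax rates within each type of class, for $\epsilon_\pi=\epsilon_\mu=\epsilon\to0$. Bound (1) gives $\epsilon$ in every row.*

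Section 3 constructs the corrected criterion. Section 4 gives the upper and lower bounds, and Section 5 evaluates the modulus. Section 6 discusses limitations.

## 2 Related Work

Choosing a kernel by a signal-to-noise ratio goes back to Gretton et al. (2012) and Sutherland et al. (2017). Liu et al. (2020) prove uniform convergence of this ratio for deep kernels in the two-sample problem. Doubly robust kernel tests with a prescribed kernel appear in Martinez-Taboada et al. (2023), Fawkes et al. (2024) and Zenati et al. (2025), while Zenati and Gretton (2026) learn witness locations. To our knowledge, (1) is the best available bound for kernel learning with estimated nuisances, and no lower bound was known. Our sampling terms use established Rademacher methods (Sriperumbudur et al., 2009; Ying and Campbell, 2010; Ni and Huo, 2024).

For scalar outcomes, Tran et al. (2018) and Ji et al. (2025) treat the variance of an influence function as a target of estimation. Our correction is a one-step adjustment in this spirit, and we do not claim that principle as new. The new question is how much the adjustment can achieve when only the conditional mean embedding is controlled. Our lower bound uses the structure-agnostic framework of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025), with random-sign priors as in Robins et al. (2009).

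Describing minimax rates by a modulus of continuity follows Donoho and Liu (1991). Polyanskiy et al. (2017) evaluate such a modulus by complex analysis. The exponent $1/3$ also arises in the extrapolation of completely monotone functions from $L^2$ data (Brown and Grabovsky, 2024). We need a version for signed measures of bounded total variation, and prove it with its exact logarithmic factor.

## 3 Corrected Learning Criterion

**Problem Setting.** An observation $O=(X,A,Y)\sim\mathbb P_0$ consists of a covariate, a treatment and an outcome in standard Borel spaces. The logging policy $\pi_0$ and the interventions $\pi,\pi'$ are conditional treatment densities with respect to a measure $\rho$. Put $r=\pi-\pi'$, and let $Q_{a,x}$ be the law of $Y$ given $(A,X)=(a,x)$. Under consistency, unconfoundedness and positivity, the two interventional laws differ by

$$\Gamma=\mathbb E_0\int r(a,X)\,Q_{a,X}\,\rho(da).$$

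This signed measure has mass zero and total variation $\|\Gamma\|_{\rm TV}\le2$.

**Kernel Formulation.** Let $\{k_\theta:\theta\in\Theta\}$ be measurable kernels with separable RKHSs $\mathcal H_\theta$ and $k_\theta(y,y)\le1$. Any uniformly bounded class reduces to this case by rescaling the kernels and $\lambda$. To make suprema measurable, we take $\Theta$ to be a separable metric space and $k_\theta(y,y')$ to be continuous in $\theta$. Theorem 4.3 does not need this convention.

For a signed measure $\nu$, write

$$\nu f=\int f\,d\nu,\qquad k_\theta\nu=\int k_\theta(y,\cdot)\,\nu(dy),\qquad \|\nu\|_\theta=\|k_\theta\nu\|_{\mathcal H_\theta},\qquad \|\nu\|_\Theta=\sup_\theta\|\nu\|_\theta .$$

The witness is $\Delta_\theta=k_\theta\Gamma$, the squared MMD is $D_\theta=\|\Gamma\|_\theta^2$, and the conditional mean embedding is $\mu_\theta(a,x)=k_\theta Q_{a,x}$. For bounded $f$, set $q=r/\pi_0$, $\sigma_f^2=Qf^2-(Qf)^2$ and $\tau_f(x)=\int r\,Qf\,d\rho$. The variance in $J_{\lambda,\theta}$ is

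$$s_\theta^2=V(\Delta_\theta),\qquad V(f)=\mathbb E_0[q^2\sigma_f^2]+\operatorname{Var}\tau_f(X).\tag{2}$$

**Plug-in Criterion.** The fits $\hat\pi_0$ and $\hat\mu_\theta$ come from an independent sample. We condition on them throughout. Put $\hat q=r/\hat\pi_0$ and $\alpha=\pi_0/\hat\pi_0-1$, with $q=\hat q=\alpha=0$ where $r=0$. For scalar or Hilbert-valued $h$, let $\|h\|_r^2=\mathbb E_0\int|r|\,\|h\|^2d\rho$. As in Leman et al., the nuisance errors are

$$\epsilon_\pi=\|\alpha\|_r,\qquad \epsilon_\mu=\sup_\theta\|\hat\mu_\theta-\mu_\theta\|_r .$$

The doubly robust pseudo-feature is

$$\tilde g_\theta(O)=\hat q(A,X)\{k_\theta(Y,\cdot)-\hat\mu_\theta(A,X)\}+\int r(a,X)\hat\mu_\theta(a,X)\,\rho(da).$$

Let $\bar g_{\theta,1}$ and $\bar g_{\theta,2}$ be its means over independent i.i.d. samples $\mathcal I_1$ and $\mathcal I_2$ of size $m$. Put $\widehat D_\theta=\langle\bar g_{\theta,1},\bar g_{\theta,2}\rangle$, and let $\hat s_\theta^2$ be the empirical variance of $\langle\bar g_{\theta,1},\tilde g_\theta(O_i)\rangle$ over $\mathcal I_2$. Leman et al. prove (1) for $\widehat J^{\rm DR}_{\lambda,\theta}=\widehat D_\theta/\sqrt{\hat s_\theta^2+\lambda}$ under the next two assumptions.

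**Assumption 3.1 (Overlap).** Where $r\ne0$, both $\pi_0$ and $\hat\pi_0$ are positive, $|q|\le W$ and $|\alpha|\le W$.

**Assumption 3.2 (Selection regularity).** $\Theta$ is a compact subset of a ball of radius $R$ in $\mathbb R^d$. Each $\hat\mu_\theta$ is measurable, with $\|\hat\mu_\theta\|_{\mathcal H_\theta}\le B$. The inner product $\langle\tilde g_\theta(o),\tilde g_\theta(o')\rangle$ is jointly measurable, and is $L$-Lipschitz in $\theta$ for almost every $(o,o')$.

**Variance Correction.** We first treat embeddings that come from one fitted outcome model. Examples are conditional generative models and linear smoothers $\sum_i\beta_i(a,x)\delta_{Y_i}$. Theorem 4.3 returns to Assumption 3.2.

**Assumption 3.3 (Common outcome model).** $\hat\mu_\theta(a,x)=k_\theta\widehat Q_{a,x}$ for a measurable family of signed measures $\widehat Q_{a,x}$ that have mass one, have total variation at most $B$, and do not depend on $\theta$.

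For bounded $f$, put $\hat\sigma_f^2=\widehat Qf^2-(\widehat Qf)^2$ and

$$z_f(O)=\hat q\,\{f(Y)-\widehat Qf\}+\int r\,\widehat Qf\,d\rho,\qquad c_f(O)=2\int r\hat q\,\hat\sigma_f^2\,d\rho-2\hat q^2\hat\sigma_f^2 .$$

Terms outside the integrals are evaluated at $(A,X)$. If $f\in\mathcal H_\theta$, then $z_f=\langle f,\tilde g_\theta\rangle$. Our criterion is

$$\widehat J^{\rm cor}_{\lambda,\theta}=\frac{\widehat D_\theta}{\sqrt{\hat v_\theta+\lambda}},\qquad \hat v_\theta=\max\Big\{0,\ \hat s_\theta^2+\frac1m\sum_{i\in\mathcal I_2}c_{\bar g_{\theta,1}}(O_i)\Big\}.\tag{3}$$

It needs no further model and no further tuning parameter.

**Proposition 3.4 (Bias of the corrected variance).** *Under Assumptions 3.1 and 3.3, there is $C=C(W,B)$ such that, whenever $\|f\|_\infty\le2$,*

$$|\operatorname{Var}z_f+\mathbb E_0c_f-V(f)|\le C\big\{\epsilon_\pi^2+\|(\widehat Q-Q)f\|_r^2+\epsilon_\pi\|(\widehat Q-Q)f^2\|_r\big\}.$$

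Appendix B.1 contains the proof. The last term involves $f^2$, and the rest of the paper determines its cost.

## 4 Minimax Kernel Learning

**Squared-Witness Modulus.** Let $\mathcal M_0$ be the set of signed measures on $\mathcal Y$ with mass zero and total variation at most one. For $t>0$, define

$$\omega(t)=\sup\Big\{\|\gamma\|_\theta^2\,\big|\nu\big((k_\theta\gamma)^2\big)\big|\ :\ \theta\in\Theta,\ \ \gamma,\nu\in\mathcal M_0,\ \ \|\nu\|_\Theta\le t\Big\}.\tag{4}$$

This is the largest change in the mean of a squared witness under a perturbation of MMD at most $t$, weighted by the signal. Let $\omega^*$ be the kernelwise version, in which the constraint is only $\|\nu\|_\theta\le t$. At $t=0$, both are defined as right limits. They are non-decreasing and satisfy $\omega\le\omega^*\le1$.

**Uniform Control.** For a class $\mathcal G$ of functions on $\mathcal Y$ and independent uniform signs $\varepsilon_i$, let

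$$\operatorname{Rad}_m(\mathcal G)=\sup_{y_1,\dots,y_m}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1m\sum_i\varepsilon_ig(y_i)\Big|,\qquad \mathfrak R_m=\operatorname{Rad}_m\{k_\theta(y,\cdot):\theta\in\Theta,\ y\in\mathcal Y\}.$$

**Theorem 4.1 (Uniform corrected criterion).** *Let Assumptions 3.1 and 3.3 hold, and let $\lambda\ge\lambda_0>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$,*

$$\sup_{\theta}|\widehat J^{\rm cor}_{\lambda,\theta}-J_{\lambda,\theta}|\le C\Big\{\mathfrak R_m+\sqrt{\frac{\log(4/\eta)}m}+\epsilon_\pi^2+\epsilon_\mu^2+\epsilon_\pi\,\omega(\epsilon_\mu)\Big\},\tag{5}$$

*where $C=C(W,B,\lambda_0)$. The bound also holds with $\omega(\epsilon_\mu)$ replaced by $\epsilon_\mu^{(2)}$, the outcome error of the same $\widehat Q$ for the squared kernels $k_\theta^2$.*

The proof is in Appendix B.2. The last statement gives a second-order remainder for every architecture, with dimension-free constants, whenever $\widehat Q$ is also accurate for $k_\theta^2$.

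Unit mass of $\widehat Q$ is used only to restrict $\nu$ in (4) to mass zero. Without it, (5) holds with that restriction dropped, and so do the upper bounds in Theorem 5.1 and Proposition 5.2(b,c). This covers kernel ridge regression with bounded $\sum_i|\beta_i|$, as used by Leman et al.

**Proposition 4.2 (Sampling term).** *The following hold with a universal constant $C$.*

*(a) If $\Theta$ lies in a ball of radius $R$ in $\mathbb R^d$ and $\|k_\theta-k_{\theta'}\|_\infty\le L\|\theta-\theta'\|$, then $\mathfrak R_m\le C\sqrt{d\log(2+LR)/m}$.*

*(b) For a single kernel, and for the family $\{e^{-z\|y-y'\|^2}:z>0\}$ on a Hilbert space, $\mathfrak R_m\le Cm^{-1/2}$.*

*(c) If $k_\theta(y,y')=e^{-\|\zeta_\theta(y)-\zeta_\theta(y')\|^2}$ with features in $\mathbb R^p$, then*

$$\mathfrak R_m\le m^{-1/2}+C\sqrt p\,\operatorname{Rad}_m\{\langle u,\zeta_\theta\rangle:\theta\in\Theta,\ \|u\|\le1\}.$$

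See Appendix B.3. Part (a) removes the factor $\log m$ from (1). Part (c) allows the parameter count to be replaced by norm-based bounds for networks, such as those of Golowich et al. (2018).

**Arbitrary Outcome Embeddings.** When the $\hat\mu_\theta$ do not come from a common model, we project them onto embeddings of probability measures and compute (3) on a net in $\Theta$.

**Theorem 4.3 (Improvement under the original hypotheses).** *Under Assumptions 3.1 and 3.2, there is an estimator $\widehat J^{\rm net}$, built from the same fits and samples, such that for $\lambda\ge\lambda_0>0$, with probability at least $1-\eta$,*

$$\sup_\theta|\widehat J^{\rm net}_{\lambda,\theta}-J_{\lambda,\theta}|\le C\Big\{\sqrt{\frac{d\log(1+2R\sqrt m)+\log(4/\eta)}m}+\epsilon_\pi^2+\epsilon_\mu^2+\epsilon_\pi\,\omega^*(\epsilon_\mu)\Big\},$$

*where $C=C(W,B,L,\lambda_0)$.*

Appendix B.4 gives the construction and proof. Since $\omega^*\le1$, this bound is never of larger order than (1).

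**Lower Bound.** Take $\mathcal X=[0,1]$ and binary treatment, with $\pi(1\mid x)=\pi'(0\mid x)=1$. Consider fits in which $\hat\pi_0\in[1/4,3/4]$ and each $\widehat Q_{a,x}$ is a probability measure. For $t_\pi,t_\mu\in(0,1]$, let $\mathcal P$ be the set of laws with $\pi_0\in[1/4,3/4]$, $\epsilon_\pi\le t_\pi$ and $\epsilon_\mu\le t_\mu$. Define

$$\mathcal R_m=\sup_{\hat\pi_0,\widehat Q}\ \inf_{\widehat J}\ \sup_{\mathbb P_0\in\mathcal P}\ \mathbb E\sup_\theta|\widehat J_\theta-J_{\lambda,\theta}|,\qquad \mathcal E=t_\pi^2+t_\mu^2+t_\pi\,\omega(t_\mu).$$

The infimum is over all estimators that use the fits and $2m$ observations.

**Theorem 4.4 (Minimax rate for every class).** *Fix $\lambda>0$, and suppose that $\ell=\|\delta_{y_1}-\delta_{y_0}\|_{\theta_0}>0$ for some $\theta_0,y_0,y_1$. There are $c=c(\ell,\lambda)>0$ and $C=C(\lambda)$ such that, for all $m,t_\pi,t_\mu$,*

$$c\,(m^{-1/2}+\mathcal E)\le\mathcal R_m\le C\,(\mathfrak R_m+m^{-1/2}+\mathcal E).$$

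*Moreover, for some fits and some law in $\mathcal P$ with $\epsilon_\mu=0$, the plug-in criterion satisfies*

$$\mathbb E|\widehat J^{\rm DR}_{\lambda,\theta_0}-J_{\lambda,\theta_0}|\ge c\,t_\pi-Cm^{-1/2}.$$

Thus $\mathcal R_m\asymp m^{-1/2}+\mathcal E$ for every fixed non-trivial class covered by Proposition 4.2(a,b). The same rate governs the choice of a kernel.

**Corollary 4.5 (Kernel selection).** *On the event (5), a maximiser $\hat\theta$ of $\widehat J^{\rm cor}$ has regret $\sup_\theta J_{\lambda,\theta}-J_{\lambda,\hat\theta}$ at most twice the bound in (5). Conversely, take a single kernel $k$ as in Theorem 4.4 and append a real coordinate to the outcome. The minimax expected regret of choosing between $k$ and the Laplace kernel on the new coordinate has order $m^{-1/2}+\mathcal E$, where $\omega$ is the modulus of $k$.*

Both results are proved in Appendix B.5.

## 5 Rates for Deep Kernels

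**Gaussian Kernels.** A *Gaussian feature kernel* has the form $e^{-\|\zeta(y)-\zeta(y')\|^2}$, where $\zeta$ is any measurable map into a separable Hilbert space. Fix $w_*\in(0,1]$. We say that the class *dominates* a kernel $k$ if $k_\theta-w_*k$ is positive semidefinite for some $\theta$.

The class is *scale-closed* if each member is a finite convex combination of Gaussian feature kernels $k_1,\dots,k_n$ such that the class dominates $(k_ik_j)^{z/2}$ for all $i,j$ and all $z\in(0,1]$.

Any class of Gaussian feature kernels whose bandwidth may be increased freely is scale-closed. So is the class

$$(1-w)\,e^{-a\|\zeta_\vartheta(y)-\zeta_\vartheta(y')\|^2-b\|y-y'\|^2}+w\,e^{-c\|y-y'\|^2},\qquad a,b,c\in(0,1],$$

for any family of networks $\zeta_\vartheta$, provided $w=1/2$ is allowed. This is a kernel member of Leman et al. with the raw outcome appended to the features. The subclass with $b=c$ is also scale-closed, and has the product form of Liu et al. (2020).

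**Theorem 5.1 (Gaussian moduli).** *Let $0<t\le1$.*

*(a) For Gaussian feature kernels with features in $\mathbb R^p$, $\omega^*(t)\le C_p\,t\log^{p/4}(e/t)$. For the kernel $e^{-\|y-y'\|^2}$ on $\mathbb R^p$, $\omega(t)$ has exactly this order.*

*(b) For every scale-closed class, $\omega(t)\le Cw_*^{-1/2}\{t/\log(e/t)\}^{1/3}$, with $C$ universal. For $\{e^{-z\|y-y'\|^2}:0<z\le1\}$ on $\ell^2$, $\omega(t)$ has exactly this order.*

*(c) For the single kernel $e^{-\|y-y'\|^2}$ on $\ell^2$, $\omega(t)\ge c$ for a universal $c>0$.*

The proof occupies Appendices B.6 and B.7. By part (c) and Theorem 4.4, the term $\epsilon_\pi$ cannot be removed for all kernels at once, so any improvement of (1) in terms of the same errors must depend on the class. Parts (b) and (c) differ because $\epsilon_\mu$ is a supremum over the class. Accuracy at all larger bandwidths carries information about second moments.

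**Additive Deep Kernels.** Leman et al. use averages of kernels $(1-w)e^{-\|\zeta(y)-\zeta(y')\|^2}+wk^{\rm char}(y,y')$, where $k^{\rm char}$ is characteristic and $w\ge w_{\min}>0$. The next result applies to these ensembles without modification.

**Proposition 5.2 (Additive moduli).** *Let $0<t\le1$. Constants may depend on the class.*

*(a) If $\mathcal Y$ and $\Theta$ are compact metric spaces, the kernels are jointly continuous, and each is characteristic, then $\omega^*(t)\to0$ as $t\to0$. If $\mathcal Y$ is also finite, then $\omega^*(t)\le Ct$.*

*(b) Let $\mathcal Y\subset\mathbb R^p$, and let $k^{\rm char}$ be a Matérn kernel whose RKHS is the Sobolev space $H^\sigma(\mathbb R^p)$, $\sigma>p/2$. If the sections $k_\theta(y,\cdot)$ have extensions that are uniformly bounded in $H^\sigma$, then $\omega^*(t)\le Ct$.*

*(c) Let $\mathcal Y$ lie in the unit ball of $\mathbb R^p$, and let the sections be uniformly Lipschitz. Suppose that the class dominates the Gaussian feature kernel of $y\mapsto(\langle u,y\rangle-b)_+$ for all unit vectors $u$ and all $b\in[-2,1]$. Then $\omega(t)\le Ct^{2/(p+4)}$.*

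Appendix B.8 has the proof. Part (a) covers token sequences and labelled graphs of bounded size. Part (b) covers softplus networks with bounded weights on bounded outcomes, since the deep component can be multiplied by a smooth cutoff. In that case, nuisance errors $O(m^{-1/4})$ give a criterion error $O(m^{-1/2})$, where (1) gives $O(m^{-1/4})$. Part (c) covers fully connected ReLU networks with a Gaussian base, provided the bounded parameter set includes these single units.

## 6 Discussion

The cost of black-box nuisances in kernel learning is $\epsilon_\pi^2+\epsilon_\mu^2+\epsilon_\pi\omega(\epsilon_\mu)$, and an explicit correction attains it. The correction affects only selection. The held-out statistic is unchanged, so the null-validity theorem of Leman et al., which conditions on the whole learning stage, still applies under its own assumptions.

We do not claim optimal dependence on $\lambda$ or on a growing class complexity, and we do not know whether the exponent in Proposition 5.2(c) is sharp. The lower bound assumes no smoothness of the nuisances in the covariates. We have not bounded the optimisation error of training or evaluated the correction experimentally.

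## References

- Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20.
- Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.
- Fawkes, J., Hu, R., Evans, R. J. and Sejdinovic, D. (2024). Doubly robust kernel statistics for testing distributional treatment effects. *TMLR*.
- Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.
- Gretton, A. et al. (2012). Optimal kernel choice for large-scale two-sample tests. *NeurIPS*.
- Ji, Y., van der Laan, M. and Hubbard, A. (2025). Targeted learning estimation of sampling variance for improved inference. arXiv:2505.10624.
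- Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Leman, R., Bozkurt, B., Tanji, S., Gretton, A. and Zenati, H. (2026). Doubly robust deep kernel tests for structured outcomes. arXiv:2610.37227.
- Liu, F., Xu, W., Lu, J., Zhang, G., Gretton, A. and Sutherland, D. J. (2020). Learning deep kernels for non-parametric two-sample tests. *ICML*.
- Martinez-Taboada, D., Ramdas, A. and Kennedy, E. H. (2023). An efficient doubly-robust test for the kernel treatment effect. *NeurIPS*.
- Ni, Y. and Huo, X. (2024). A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051.
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
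- Sriperumbudur, B. K. et al. (2009). Kernel choice and classifiability for RKHS embeddings of probability distributions. *NeurIPS*.
- Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.
- Sutherland, D. J. et al. (2017). Generative models and model criticism via optimized maximum mean discrepancy. *ICLR*.
- Tran, L., Petersen, M., Schwab, J. and van der Laan, M. J. (2018). Robust variance estimation and inference for causal effect estimation. arXiv:1810.03030.
- Ying, Y. and Campbell, C. (2010). Rademacher chaos complexities for learning the kernel problem. *Neural Computation* 22.
- Zenati, H., Bozkurt, B. and Gretton, A. (2025). Doubly-robust estimation of counterfactual policy mean embeddings. *NeurIPS*.
- Zenati, H. and Gretton, A. (2026). Semiparametric efficient test for interpretable distributional treatment effects. arXiv:2605.08034.

# Appendix

## A Notation and Standard Results

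Constants $c,C$ may change between lines. We use the following known results.

- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). If the $\phi_i$ are $K$-Lipschitz and vanish at zero, then $\mathbb E\sup_g|\sum_i\varepsilon_i\phi_i(g_i)|\le2K\,\mathbb E\sup_g|\sum_i\varepsilon_ig_i|$ for any bounded set of vectors $g$.
- **Hypercontractivity** (Bonami, 1970). A quadratic polynomial $Z$ in independent uniform signs satisfies $\|Z\|_{L^s}\le(s-1)\|Z\|_{L^2}$ for $s\ge2$.
- **Van der Corput's lemma** (Stein, 1993, Chapter VIII). Let $\phi$ be real and smooth on a bounded interval $I$. Then $|\int_Ie^{i\phi}|\le C/N$ if $\phi'$ is monotone with $|\phi'|\ge N$, and $|\int_Ie^{i\phi}|\le C/\sqrt N$ if $|\phi''|\ge N$.
- **Paley–Wiener theorem.** A holomorphic function on $\operatorname{Re}z>0$ with uniformly bounded $L^2$ norms on vertical lines is the Laplace transform of some $g\in L^2(0,\infty)$. Its boundary values are the Fourier transform of $g$.

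The double robustness identity (Leman et al., 2026, Proposition 3.3) states that $\mathbb E_0\tilde g_\theta-\Delta_\theta=\mathbb E_0\int r\alpha(\mu_\theta-\hat\mu_\theta)\,d\rho$. By Cauchy–Schwarz,

$$\|\mathbb E_0\tilde g_\theta-\Delta_\theta\|_{\mathcal H_\theta}\le\epsilon_\pi\epsilon_\mu.\tag{6}$$

We also use $\|f\|_\infty\le\|f\|_{\mathcal H_\theta}$, $\|\Delta_\theta\|_{\mathcal H_\theta}\le2$, $\int|r|\,d\rho\le2$ and $\mathbb E_0[q^2|h|]\le W\,\mathbb E_0\int|r||h|\,d\rho$. For $D,v,v'\ge0$, the mean-value theorem gives

$$\Big|\frac{D'}{\sqrt{v'+\lambda}}-\frac D{\sqrt{v+\lambda}}\Big|\le\frac{|D'-D|}{\sqrt\lambda}+\frac{D\,|v'-v|}{2\lambda^{3/2}}.\tag{7}$$

## B Proofs

### B.1 Bias of the Corrected Variance

*Proof of Proposition 3.4.* Put $h=(Q-\widehat Q)f$ and $b(x)=\int r\alpha h\,d\rho$. Since $\hat q=(1+\alpha)q$,

$$\operatorname{Var}(z_f\mid A,X)=(1+\alpha)^2q^2\sigma_f^2,\qquad \mathbb E_0[z_f\mid X]=\tau_f+b.\tag{8}$$

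Also, $\mathbb E_0[z_f\mid A,X]$ is $\hat qh$ plus a function of $X$, and

$$\mathbb E_0c_f=-2\,\mathbb E_0[q^2\alpha(1+\alpha)\hat\sigma_f^2].$$

Apply the law of total variance twice, and use $(1+\alpha)^2-1=2\alpha(1+\alpha)-\alpha^2$. This gives

$$\begin{aligned}\operatorname{Var}z_f+\mathbb E_0c_f-V(f)={}&\mathbb E_0\big[q^2\{2\alpha(1+\alpha)(\sigma_f^2-\hat\sigma_f^2)-\alpha^2\sigma_f^2\}\big]\\&+\mathbb E_0\operatorname{Var}(\hat qh\mid X)+\{\operatorname{Var}(\tau_f+b)-\operatorname{Var}\tau_f\}.\end{aligned}$$

We have $|\sigma_f^2-\hat\sigma_f^2|\le|(Q-\widehat Q)f^2|+C|h|$. By Cauchy–Schwarz, the first term is therefore bounded in absolute value by

$$C\epsilon_\pi\{\|(Q-\widehat Q)f^2\|_r+\|h\|_r+\epsilon_\pi\}.$$

The second term is at most $C\|h\|_r^2$. Since $\tau_f$ and $b$ are bounded, the third is at most $C\,\mathbb E_0|b|\le C\epsilon_\pi\|h\|_r$ in absolute value. The inequality $2\epsilon_\pi\|h\|_r\le\epsilon_\pi^2+\|h\|_r^2$ completes the proof. ∎

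### B.2 Uniform Control of the Corrected Criterion

Let $\mathcal F=\{k_\theta\nu:\theta\in\Theta,\ \|\nu\|_{\rm TV}\le1\}$. Its elements are signed averages of kernel sections. They are therefore bounded by one, and $\operatorname{Rad}_m(\mathcal F)=\mathfrak R_m$.

**Lemma B.1 (Linear and quadratic processes).** *Let $M_o$ and $N_o$ be measurable families of signed measures on $\mathcal Y$ and $\mathcal Y^2$, with total variation at most $K$. Let $\mathbb P_m$ be the empirical measure of $m$ observations. Each of*

$$\sup_{f\in\mathcal F}|(\mathbb P_m-\mathbb P_0)M_Of|,\qquad\sup_{f\in\mathcal F}|(\mathbb P_m-\mathbb P_0)N_O(f\otimes f)|$$

*is at most $CK\{\mathfrak R_m+\sqrt{\log(1/\eta)/m}\}$ with probability at least $1-\eta$.*

*Proof.* By McDiarmid's inequality and symmetrisation, it suffices to bound the Rademacher averages at fixed points $o_1,\dots,o_m$.

Write $N_{o_i}$ as the expectation of $b_i\delta_{(y_i,y_i')}$, for a random triple with $|b_i|\le K$. By Jensen's inequality, it suffices to bound

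$$\mathbb E\sup_f\Big|\frac1m\sum_i\varepsilon_ib_if(y_i)f(y_i')\Big|$$

for fixed triples. Use $uv=\{(u+v)^2-(u-v)^2\}/4$. The map $x\mapsto b_ix^2/4$ is $K$-Lipschitz on $[-2,2]$, so contraction gives the bound $8K\mathfrak R_m$. The linear case is the same, with $x\mapsto b_ix$. ∎

*Proof of Theorem 4.1.* We have $z_f(o)=M_of$ and $\tilde g_\theta(o)=k_\theta M_o$, where

$$M_o=\hat q(a,x)(\delta_y-\widehat Q_{a,x})+\int r(a',x)\widehat Q_{a',x}\,\rho(da').$$

The quantity $\hat\sigma_f^2$ is the integral of $f\otimes f$ against the image of $\widehat Q$ on the diagonal minus $\widehat Q\otimes\widehat Q$. Hence $z_f^2+c_f=N_o(f\otimes f)$ for a signed measure $N_o$. Both $M_o$ and $N_o$ have total variation at most $C$, and neither depends on $\theta$.

Put $\mathcal S=\mathfrak R_m+\sqrt{\log(4/\eta)/m}$. We work on the event that Lemma B.1 holds, at level $\eta/3$, for $M$ on both samples and for $N$ on the second.

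*Numerator.* Let $\bar M_j$ be the mean of $M_{O_i}$ over $\mathcal I_j$. Then $\bar g_{\theta,j}(y)=\bar M_jk_\theta(y,\cdot)$. With (6), this gives

$$\|\bar g_{\theta,j}-\Delta_\theta\|_\infty\le C\mathcal S+\epsilon_\pi\epsilon_\mu.\tag{9}$$

By the reproducing property,

$$\widehat D_\theta-D_\theta=\bar M_2(\bar g_{\theta,1}-\Delta_\theta)+\Gamma(\bar g_{\theta,2}-\Delta_\theta).$$

Thus $|\widehat D_\theta-D_\theta|\le C(\mathcal S+\epsilon_\pi\epsilon_\mu)$.

*Variance.* Put $\widehat V(f)=m^{-1}\sum_{i\in\mathcal I_2}N_{O_i}(f\otimes f)-(\bar M_2f)^2$, so that $\hat v_\theta=\max\{0,\widehat V(\bar g_{\theta,1})\}$. The map $\widehat V$ is Lipschitz in the supremum norm on bounded sets. By (9), replacing $\bar g_{\theta,1}$ by $\Delta_\theta$ therefore costs at most $C(\mathcal S+\epsilon_\pi\epsilon_\mu)$.

Since $\Delta_\theta/2\in\mathcal F$, the value $\widehat V(\Delta_\theta)$ is within $C\mathcal S$ of $\operatorname{Var}z_{\Delta_\theta}+\mathbb E_0c_{\Delta_\theta}$. Apply Proposition 3.4, noting that $\|(\widehat Q-Q)\Delta_\theta\|_r\le2\epsilon_\mu$. Truncation at zero cannot increase the error, so

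$$|\hat v_\theta-s_\theta^2|\le C\big\{\mathcal S+\epsilon_\pi^2+\epsilon_\mu^2+\epsilon_\pi\|(\widehat Q-Q)\Delta_\theta^2\|_r\big\}.$$

*Squared witness.* For a scalar function $\psi$ with $\|\psi\|_r\le1$, define

$$\nu=\mathbb E_0\int|r|\,\psi\,(\widehat Q-Q)\,d\rho.$$

This measure has mass zero. By Cauchy–Schwarz, $\|\nu\|_{\rm TV}\le\sqrt2(B+1)$, and $\|\nu\|_{\theta'}\le\epsilon_\mu$ for every $\theta'$. Apply (4) to $\Gamma/2$ and $\nu/\{\sqrt2(B+1)\}$, and take the supremum over $\psi$. We obtain

$$D_\theta\,\|(\widehat Q-Q)\Delta_\theta^2\|_r\le16\sqrt2\,(B+1)\,\omega(\epsilon_\mu).$$

Inequality (7) now gives (5).

Finally, $\Delta_\theta^2$ belongs to the RKHS of $k_\theta^2$, with norm at most $\|\Delta_\theta\|^2_{\mathcal H_\theta}\le4$. Hence $\|(\widehat Q-Q)\Delta_\theta^2\|_r\le4\epsilon_\mu^{(2)}$, which proves the last statement. ∎

### B.3 Kernel-Class Complexity

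*Proof of Proposition 4.2.* Parts (a) and (b) follow the chaos argument of Ying and Campbell (2010). Fix $y_1,\dots,y_m$ and put $Z_\theta=m^{-1}\sum_{i\ne j}\varepsilon_i\varepsilon_jk_\theta(y_i,y_j)$. Cauchy–Schwarz in $\mathcal H_\theta$ gives

$$\sup_y\Big|\frac1m\sum_i\varepsilon_ik_\theta(y,y_i)\Big|^2\le\frac{1+Z_\theta}m .$$

Since $\mathbb EZ_\theta=0$, this settles the case of a single kernel.

Let $\varrho(\theta,\theta')^2=m^{-2}\sum_{i,j}(k_\theta-k_{\theta'})^2(y_i,y_j)$. Then $\|Z_\theta-Z_{\theta'}\|_{L^2}\le\sqrt2\,\varrho(\theta,\theta')$ and $\|Z_\theta\|_{L^2}\le\sqrt2$. By hypercontractivity with $s=2+\log n$, the maximum of $n$ increments with $\varrho\le u$ has mean at most $Cu\log(2n)$. Chaining along $2^{-j}$-nets of sizes $n_j$ yields

$$\mathbb E\sup_\theta|Z_\theta|\le C\sum_{j\ge0}2^{-j}\log(2n_j).$$

In (a), $n_j\le(1+2^{j+1}LR)^d$, so the sum is at most $Cd\log(2+LR)$. The bandwidth family in (b) is pointwise monotone in $z$. Hence $\varrho(z,z')^2\le|\Phi(z)-\Phi(z')|$, where $\Phi(z)=m^{-2}\sum_{i,j}k_z(y_i,y_j)\in[0,1]$. Thus $n_j\le1+4^j$, and the sum is bounded.

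For (c), write $k_\theta(y,y')=\mathbb E\cos\langle\xi,\zeta_\theta(y)-\zeta_\theta(y')\rangle$ with $\xi\sim\mathcal N(0,2I_p)$. Expand the cosine and bound the factors that depend on $y$ by one. Apply contraction to $\sin$ and to $\cos-1$, and use $\mathbb E\|\xi\|\le\sqrt{2p}$. The constant function contributes at most $m^{-1/2}$. ∎

### B.4 Arbitrary Outcome Embeddings

*Proof of Theorem 4.3.* Take an $m^{-1/2}$-net $\mathcal N\subset\Theta$ with at most $(1+2R\sqrt m)^d$ points. Choose $\varsigma\in(0,m^{-1/2}]$ with $\omega^*(\varsigma)\le\omega^*(0)+1/m$.

*Construction.* For $\theta\in\mathcal N$, separability gives probability measures $P_1,P_2,\dots$ whose embeddings are dense among all embeddings of probability measures. Let $\widehat Q^\theta_{a,x}$ be the first $P_j$ for which $\|k_\theta P_j-\hat\mu_\theta(a,x)\|$ is within $\varsigma$ of its infimum over $j$. This choice is measurable, and

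$$\|k_\theta\widehat Q^\theta-\mu_\theta\|\le2\|\hat\mu_\theta-\mu_\theta\|+\varsigma$$

pointwise. Define $\widehat J^{\rm net}_{\lambda,\theta}$ by (3) with the model $\widehat Q^\theta$. At all other parameters, use the value at a nearest net point.

*Error on the net.* The new outcome error is at most $4\max(\epsilon_\mu,\varsigma)$. Rescaling $\nu$ shows that $\omega^*(4t)\le4\omega^*(t)$, so the modulus at this error is at most $4\omega^*(\epsilon_\mu)+4/m$. Apply Theorem 4.1 to each single kernel, at level $\eta/|\mathcal N|$. A union bound proves the claim on $\mathcal N$.

*Extension.* Assumption 3.2 concerns fitted quantities, so we must show that $J_{\lambda,\theta}$ is nearly Lipschitz. Put $z_\theta=\langle\Delta_\theta,\tilde g_\theta\rangle$. For almost every $o$, the function $\theta\mapsto\langle\mathbb E_0\tilde g_\theta,\tilde g_\theta(o)\rangle$ is $L$-Lipschitz. Since $\|\tilde g_\theta\|\le C$, (6) gives

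$$|z_\theta-z_{\theta'}|\le L\|\theta-\theta'\|+C\epsilon_\pi\epsilon_\mu\quad\text{a.s.},\qquad|\mathbb E_0z_\theta-D_\theta|\le2\epsilon_\pi\epsilon_\mu .$$

Define

$$\Psi(z)=\mathbb E_0\big[\mathbf 1\{\alpha\ge-\tfrac12\}(1+\alpha)^{-2}\operatorname{Var}(z\mid A,X)\big]+\operatorname{Var}\mathbb E_0[z\mid X].$$

This functional is Lipschitz in the essential supremum norm on bounded sets. The identities (8) hold for $z_\theta$, with $f=\Delta_\theta$ and $h=\langle\Delta_\theta,\mu_\theta-\hat\mu_\theta\rangle$. Since $\mathbf 1\{\alpha<-\frac12\}\le4\alpha^2$, they imply

$$|\Psi(z_\theta)-s_\theta^2|\le C(\epsilon_\pi^2+\epsilon_\pi\epsilon_\mu).$$

By (7), we conclude that $|J_{\lambda,\theta}-J_{\lambda,\theta'}|\le C(\|\theta-\theta'\|+\epsilon_\pi^2+\epsilon_\mu^2)$. This extends the bound from $\mathcal N$ to $\Theta$. ∎

### B.5 Minimax Lower Bounds

*Proof of Theorem 4.4.* The upper bound follows by integrating (5) over $\eta$.

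For the lower bound, suppose that two priors on $\mathcal P$ give constant values $J$ and $J'$ to some $J_{\lambda,\theta}$. Suppose also that the induced laws of the data differ by at most $1/4$ on every event. Since $|\widehat J-J|+|\widehat J-J'|\ge|J-J'|$,

$$\mathcal R_m\ge\tfrac38|J-J'|.\tag{10}$$

In all constructions, $\hat\pi_0=1/2$, and $s_\theta^2$ is bounded by a universal constant.

*Sampling term.* Let both fits be exact. Set $Y=y_A$ if $X\le1/2$, and $Y=y_0$ otherwise. Let $X$ be uniform on each half of $[0,1]$, with $\mathbb P_0(X\le1/2)=h$. Then $D_{\theta_0}=h^2\ell^2$ and $s_{\theta_0}^2=h^3(1-h)\ell^4$, so

$$J_{\lambda,\theta_0}=\ell^2\{\ell^4(1-h)/h+\lambda/h^4\}^{-1/2}.$$

The derivative in $h$ is bounded below by a positive constant on $[1/2,5/8]$. For $h=1/2+1/(8\sqrt m)$ and $h=1/2$, the Kullback–Leibler divergence between the samples is at most $1/8$. Pinsker's inequality and (10) give $\mathcal R_m\ge cm^{-1/2}$.

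*Random signs.* Fix probability measures $P_0,P_1$, and set $\widehat Q_{j,x}=P_j$. Let $X$ be uniform, and divide $[0,1]$ into $8m^2$ equal blocks. On each block, let $Z(x)$ be an independent uniform sign on the left half and the opposite sign on the right half.

For $a\in[0,1/2]$ and a measure $\nu$ of mass zero with $2|\nu|\le P_1$, define the prior $\Pi(a,\nu)$ by

$$\pi_0(1\mid x)=\frac{1+aZ}2,\qquad Q_{0,x}=P_0,\qquad Q_{1,x}=P_1+u\nu,\qquad u=\frac Z{1+aZ}.$$

Since $|u|\le2$, these are probability laws. Their errors satisfy $\epsilon_\pi=\sqrt2\,a$ and $\epsilon_\mu\le2\|\nu\|_\Theta$.

The law of $(A,Y)$ given $X$ is affine in $Z$, and its average over $Z$ does not depend on $(a,\nu)$. With probability at least $3/4$, the $2m$ covariates lie in distinct blocks. On that event, all the priors give the same law to the data. Also, $Z(X)$ is a uniform sign under every law in the prior, so each prior gives a constant value to $J_{\lambda,\theta}$. Thus (10) applies to any two of these priors that are supported on $\mathcal P$.

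Under $\Pi(a,\nu)$, we have $\Gamma=P_1-P_0-\frac a{1-a^2}\nu$ and

$$\operatorname{Var}_{P_1+u\nu}f=\operatorname{Var}_{P_1}f+u\{\nu f^2-2(P_1f)(\nu f)\}-u^2(\nu f)^2.$$

Substituting in (2) gives

$$\begin{aligned}V(f)={}&\frac{2(\operatorname{Var}_{P_1}f+\operatorname{Var}_{P_0}f)}{1-a^2}-\frac{4a}{(1-a^2)^2}\{\nu f^2-2(P_1f)(\nu f)\}\\&+\Big\{\operatorname{Var}u-\mathbb E\frac{2u^2}{1+aZ}\Big\}(\nu f)^2.\end{aligned}\tag{11}$$

*Squared errors.* Take $P_0=\delta_{y_0}$, $P_1=(\delta_{y_0}+\delta_{y_1})/2$ and $f=k_{\theta_0}(P_1-P_0)$. Then $\operatorname{Var}_{P_1}f=\ell^4/16$. If $a=0$ or $\nu=0$, the witness is $f$ and $D_{\theta_0}=\ell^2/4$.

- Passing from $\Pi(0,0)$ to $\Pi(t_\pi/2,0)$ raises $s_{\theta_0}^2$ by at least $\ell^4t_\pi^2/32$.
- Passing from $\Pi(0,0)$ to $\Pi(0,\nu)$, with $\nu=t_\mu(\delta_{y_1}-\delta_{y_0})/4$, lowers it by $(\nu f)^2=\ell^4t_\mu^2/64$.

Therefore

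$$\mathcal R_m\ge c\,(t_\pi^2+t_\mu^2).\tag{12}$$

*Modulus term.* We may assume that $\omega(t_\mu)>0$. Choose $(\theta,\gamma,\nu_0)$ attaining at least half of the supremum in (4) at $t=t_\mu$, and put $f=k_\theta\gamma$. Write $\gamma=(P-P')/2$ for probability measures $P,P'$, and let $\bar\nu=|\nu_0|/\|\nu_0\|_{\rm TV}$. Set

$$P_1=\frac{P+\bar\nu}2,\qquad P_0=\frac{P'+\bar\nu}2,\qquad\nu=\frac{\nu_0}4,\qquad a=\frac{t_\pi}2 .$$

Then $2|\nu|\le P_1$, and both $\Pi(a,0)$ and $\Pi(a,\nu)$ are supported on $\mathcal P$.

Under $\Pi(a,0)$, the witness is $f$ and $D_\theta=\|\gamma\|_\theta^2$. Under $\Pi(a,\nu)$, the witness moves by at most $Ct_\pi t_\mu$ in $\mathcal H_\theta$, so $D_\theta$ changes by $O(t_\pi t_\mu)$. Since $|\nu f|\le t_\mu$, (11) shows that $s_\theta^2$ changes by

$$-\frac{4a}{(1-a^2)^2}\,\nu f^2+O(t_\pi t_\mu+t_\mu^2),$$

with universal constants. The derivative of $v\mapsto(v+\lambda)^{-1/2}$ is bounded away from zero on bounded sets. Hence

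$$\mathcal R_m\ge c\,t_\pi\omega(t_\mu)-C(t_\pi^2+t_\mu^2).$$

Adding a sufficiently large multiple of (12) yields $\mathcal R_m\ge c\,\mathcal E$.

*Plug-in criterion.* Use the $P_0,P_1,f$ of the step on squared errors. Set $Q=\widehat Q$ and $\pi_0(1\mid x)=(1+a)/2$, with $a=t_\pi/2$. Then

$$s_{\theta_0}^2=\frac{\ell^4}{8(1+a)},\qquad\operatorname{Var}z_f=\frac{(1+a)\ell^4}8 .$$

Repeat Appendix B.2 for the single kernel $k_{\theta_0}$, with $c_f$ omitted. This shows that $\widehat J^{\rm DR}_{\lambda,\theta_0}$ is within $Cm^{-1/2}$ in mean of $D_{\theta_0}/\sqrt{\operatorname{Var}z_f+\lambda}$. That value differs from $J_{\lambda,\theta_0}$ by at least $c\,t_\pi$. ∎

*Proof of Corollary 4.5.* The first claim follows by applying (5) at $\hat\theta$ and at any competitor.

The Laplace kernel $e^{-|y-y'|}$ has RKHS $H^1(\mathbb R)$, which is a Banach algebra. Its modulus is therefore at most $Ct$. The two-kernel class has modulus at most $\max\{\omega(t),Ct\}$ and has $\mathfrak R_m\le2m^{-1/2}$. This gives the upper bound on the minimax regret.

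For the lower bound, note that every pair of priors used in (10) has $D_\theta<2$, so $J,J'<2/\sqrt\lambda$. Let the new coordinate be $bA$, under both the fits and the true laws. The Laplace kernel then has zero score variance, and its criterion is $2(1-e^{-b})/\sqrt\lambda$. Choose $b\ge0$ to make this equal to $(J+J')/2$.

The two priors now have different optimal kernels, and a wrong choice costs $|J-J'|/2$. Any rule errs with probability at least $3/8$ under one of them. Thus (10) holds for the regret with constant $3/16$, and the remaining argument is unchanged. ∎

### B.6 Extrapolation of Laplace Transforms

From here on, $\pi$ denotes the numerical constant.

**Lemma B.2 (Sharp extrapolation).** *Let $0<t\le1$. Suppose that $\Lambda$ is a signed measure on $[0,\infty)$ with $\|\Lambda\|_{\rm TV}\le1$, and that $G(z)=\int e^{-zu}\Lambda(du)$ satisfies $|G|\le t$ on $(0,1]$. Then*

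$$|G(2)|\le C\{t/\log(e/t)\}^{1/3}.$$

*Some such $\Lambda$ has mass zero and satisfies $G(2)\ge c\{t/\log(e/t)\}^{1/3}$. Both constants are universal.*

*Proof.* After adjusting the constants, we may assume that $t\le e^{-\pi/2}$. Choose $N\ge1$ with $t=N^{-1/2}e^{-N\pi/2}$. Then $N\asymp\log(e/t)$, and

$$te^{N\pi/3}=N^{-1/2}e^{-N\pi/6}=(t/N)^{1/3}.\tag{13}$$

*Upper bound.* Put $H(v)=G(\sec v)$ for $0\le\operatorname{Re}v\le\pi/2$, $v\ne\pi/2$. Since $\operatorname{Re}\cos(x+is)=\cos x\cosh s\ge0$, the function $H$ is continuous there, holomorphic in the interior, and bounded by one. Moreover, $H(\pi/3)=G(2)$, and $|H(is)|=|G(1/\cosh s)|\le t$.

Let $K(v)=e^{(v-\pi/3)^2}/(v-\pi/3)$. The residue theorem and dominated convergence give

$$2\pi\,G(2)=\int_{\mathbb R}\Big[H(v)K(v)e^{-N(v-\pi/3)}\Big]_{v=is}^{v=\pi/2+is}\,ds .$$

The line $v=is$ contributes at most $Cte^{N\pi/3}$. On the other line, $\sec v=i/\sinh s$. By Fubini's theorem, that line contributes at most

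$$e^{-N\pi/6}\sup_{u\ge0}\Big|\int_{\mathbb R}e^{-i\phi(s)}K(\pi/2+is)\,ds\Big|,\qquad\phi(s)=Ns+\frac u{\sinh s}.$$

Here

$$\phi'=N-\frac{u\cosh s}{\sinh^2s},\qquad\phi''=\frac{u(1+\cosh^2s)}{\sinh^3s}.$$

Thus $\phi'$ is monotone on each half-line, and $|\phi''|\ge N-\phi'$. Each half-line therefore splits into an interval on which $\phi'\ge N/2$ and an interval on which $|\phi''|\ge N/2$.

Van der Corput's lemma gives $|\int_Ie^{-i\phi}|\le CN^{-1/2}$ for every bounded interval $I$, uniformly in $u$. The function $s\mapsto K(\pi/2+is)$ has bounded variation and vanishes at infinity. Integration by parts therefore bounds the supremum by $CN^{-1/2}$. Now (13) proves the upper bound.

*Lower bound.* For $z\in\mathbb C\setminus[-1,0]$, the solutions of $\cos v=1/z$ with $|\operatorname{Re}v|<\pi$ form one pair $\pm v$. Hence $T(z)=\cosh(Nv)$ is well defined and holomorphic, the singularity at $z=1$ being removable. It has the following properties.

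- For $z\in(0,1]$, $v$ is purely imaginary, so $|T(z)|\le1$.
- For $\operatorname{Re}z\ge0$, we have $|\operatorname{Re}v|\le\pi/2$, so $|T(z)|\le\cosh(N\pi/2)$.
- $T(2)=\cosh(N\pi/3)$.
- For $z=iy$, we may take $v=\pi/2+i\operatorname{arsinh}(1/y)$. Thus $|\frac d{dy}T(iy)|\le N\cosh(N\pi/2)/|y|$.

Define

$$G_0(z)=\frac{z\,T(z)}{(1+z)^2\cosh(N\pi/2)}.$$

This function is continuous on the closed right half-plane, with $G_0(0)=0$ and $|G_0(z)|\le1/|1+z|$. For $y\neq0$, we also have $|\frac d{dy}G_0(iy)|\le(N+1)/(1+y^2)$.

By the Paley–Wiener theorem, $G_0$ is the Laplace transform of a function $g$. This function is real because $G_0$ is real on $(0,\infty)$. Plancherel's theorem gives $\|g\|_2\le C$ and $\|ug(u)\|_2\le CN$. Applying Cauchy–Schwarz on $[0,N]$ and on $[N,\infty)$ gives $\|g\|_1\le C_0\sqrt N$, for some universal $C_0\ge1$.

Take $\Lambda(du)=g(u)\,du/(C_0\sqrt N)$. It has mass zero and total variation at most one. Its transform satisfies $|G|\le t$ on $(0,1]$, and $G(2)\ge cN^{-1/2}e^{-N\pi/6}$. The claim follows from (13). ∎

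### B.7 Gaussian Moduli

For the upper bounds here and in Appendix B.8, we use that $(k_\theta\gamma)^2$ is a signed mixture of the products

$$F=k_\theta(y,\cdot)\,k_\theta(y',\cdot),$$

with total weight at most one. It therefore suffices to bound $|\nu F|$.

For the lower bounds, take $\gamma=(\delta_0-\delta_y)/2$ with the kernel $e^{-\|y-y'\|^2}$, and let $\|y\|\to\infty$. Dominated convergence shows that every admissible $\nu$ satisfies

$$\omega(t)\ge\tfrac18\big|\nu\big(e^{-2\|\cdot\|^2}\big)\big|.\tag{14}$$

*Proof of Theorem 5.1(a).* Replace $\nu$ by its image in feature space, and let $\hat\nu$ be its Fourier transform. There, $F(x)$ is $e^{-2\|x-x_0\|^2}$ times a constant in $[0,1]$, for some $x_0$. We have

$$\|\nu\|_\theta^2=(4\pi)^{-p/2}\int|\hat\nu|^2e^{-\|\xi\|^2/4}\,d\xi,\qquad|\nu F|\le(8\pi)^{-p/2}\int|\hat\nu|\,e^{-\|\xi\|^2/8}\,d\xi .$$

Use Cauchy–Schwarz on $\|\xi\|\le S$, and $|\hat\nu|\le1$ elsewhere. This gives $|\nu F|\le C_p(S^{p/2}t+e^{-S^2/16})$. Taking $S^2=16\log(e/t)$ proves the upper bound.

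For the lower bound, fix a non-zero smooth even function $\psi\ge0$ supported in $1/2\le\|\xi\|\le1$. Put $S^2=\log(e/t)$, and define

$$\hat\nu(\xi)=c_0\,tS^{-p/2}\,\psi(\xi/S)\,e^{\|\xi\|^2/8}.$$

Then $\nu$ is real and has mass zero. Its MMD norm is at most $C_pc_0t$, and

$$\|\nu\|_{\rm TV}\le C_p\|\hat\nu\|_{H^p}\le C_pc_0\,tS^pe^{S^2/8}\le C_pc_0 .$$

So $\nu$ is admissible when $c_0=c_0(p)$ is small. Finally, $\nu(e^{-2\|\cdot\|^2})=c_0(8\pi)^{-p/2}\|\psi\|_1\,tS^{p/2}$, and (14) applies. ∎

*Proof of Theorem 5.1(b,c).* By convexity, it suffices to treat $F=k_i(y,\cdot)k_j(y',\cdot)$, where $k_i$ and $k_j$ have features $\zeta_i$ and $\zeta_j$. Put

$$U=\tfrac12\{\|\zeta_i(\cdot)-\zeta_i(y)\|^2+\|\zeta_j(\cdot)-\zeta_j(y')\|^2\},\qquad G(z)=\nu(e^{-zU}).$$

Then $G(2)=\nu F$.

For $z\in(0,1]$, the kernel $(k_ik_j)^{z/2}$ is the Gaussian feature kernel of $\sqrt{z/2}\,(\zeta_i,\zeta_j)$. The number $G(z)$ is a point value of the Gaussian embedding of the image of $\nu$ under this map. It is therefore bounded in absolute value by the MMD norm of $\nu$ for $(k_ik_j)^{z/2}$. By domination, that norm is at most $t/\sqrt{w_*}$. Applying Lemma B.2 to the image of $\sqrt{w_*}\,\nu$ under $U$ proves the upper bound.

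For the lower bounds, let $\Lambda$ have mass zero, total variation at most one, and Laplace transform $G$. Take orthonormal vectors $e_1,\dots,e_n$ with $n\ge t^{-2}$, and set

$$\nu=\frac1{2n}\sum_{j=1}^n\int\delta_{\sqrt u\,e_j}\,\Lambda(du).$$

For $i\ne j$, we have $\|\sqrt u\,e_i-\sqrt{u'}\,e_j\|^2=u+u'$. The squared MMD norm of $\nu$ for $e^{-z\|y-y'\|^2}$ is therefore at most $\{G(z)^2+1/n\}/4$. Also, $\nu(e^{-2\|\cdot\|^2})=G(2)/2$.

For (b), take the extremal $\Lambda$ of Lemma B.2 and apply (14). For (c), take $\Lambda=(\delta_{u_1}-2\delta_{u_2}+\delta_{u_3})/4$ with $e^{-u_j}=j/4$. Then $G(1)=0$ and $G(2)=1/32$, so (14) gives $\omega(t)\ge1/512$. ∎

### B.8 Additive Moduli

*Proof of Proposition 5.2(a).* Suppose the first claim fails. Then there are $\theta_n,y_n,y_n'$ and $\nu_n\in\mathcal M_0$ such that $\|\nu_n\|_{\theta_n}\to0$, while the corresponding products $F_n$ satisfy $|\nu_nF_n|\ge c>0$.

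Along a subsequence, $\theta_n\to\theta$, the points converge, and $\nu_n\to\nu$ in the weak-\* topology. The measures $\nu_n\otimes\nu_n$ then converge weak-\* to $\nu\otimes\nu$, and $k_{\theta_n}\to k_\theta$ uniformly. Hence $\|\nu\|_\theta=0$. Since $\nu$ has mass zero and $k_\theta$ is characteristic, $\nu=0$. The $F_n$ converge uniformly, so $\nu_nF_n\to0$, a contradiction.

If $\mathcal Y$ is finite, compactness gives $\|\nu\|_{\rm TV}\le C\|\nu\|_\theta$ for all $\theta$ and all $\nu$ of mass zero. Thus $|\nu F|\le Ct$. ∎

*Proof of Proposition 5.2(b).* The space $H^\sigma$ is a Banach algebra, so $F$ has an extension of bounded $H^\sigma$ norm. Since $k_\theta-w_{\min}k^{\rm char}$ is positive semidefinite, $|\nu F|\le C\|\nu\|_\theta/\sqrt{w_{\min}}$. ∎

*Proof of Proposition 5.2(c).* The function $\phi(s)=se^{-s^2}$ lies in the Gaussian RKHS on $\mathbb R$. By domination, for all unit vectors $u$ and all $b\in[-2,1]$,

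$$\Big|\int\phi\big((\langle u,y\rangle-b)_+\big)\,\nu(dy)\Big|\le Ct.$$

Let $g\in C^2[-2,1]$ satisfy $g(-2)=g'(-2)=0$. The Volterra equation

$$\psi(s)+\int_{-2}^s\phi''(s-b)\psi(b)\,db=g''(s)$$

has a continuous solution with $\|\psi\|_\infty\le C\|g''\|_\infty$. Since $\phi(0)=0$ and $\phi'(0)=1$, differentiating twice shows that

$$g(s)=\int_{-2}^1\phi\big((s-b)_+\big)\psi(b)\,db.$$

Take $g(s)$ to be $e^{i\|\xi\|s}$ times a fixed smooth cutoff that equals one on $[-1,1]$ and vanishes near $-2$. With $u$ in the direction of $\xi$, we obtain $|\hat\nu(\xi)|\le C(1+\|\xi\|^2)t$.

Extend $F$ to a uniformly Lipschitz function supported in the ball of radius two, so that $\|F\|_{H^1}\le C$. Smooth it with a Gaussian at scale $h\le1$. Fourier inversion and Cauchy–Schwarz give

$$|\nu F|\le Ch+Ct\int|\hat F(\xi)|(1+\|\xi\|^2)e^{-h^2\|\xi\|^2}\,d\xi\le Ch+Ct\,h^{-1-p/2}.$$

The choice $h=t^{2/(p+4)}$ completes the proof. ∎
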